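\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\C{\mathbf{C}}
\def\q{\mathbf{q}}
\def\A{\mathbf{A}}
\def\G{\mathbf{G}}
\def\I{\mathbf{I}}
\def\W{\mathbf{W}}
\def\z{\mathbf{z}}
\def\bw{\bm{\omega}}
\def\Om{\bm{\Omega}}
\def\MaC{\Om_{\mathrm{MaC}}}
\def\Sim{\Om_{\Delta}}
\def\DeC{\Om_{\mathrm{DeC}}}
\def\ul{\underline}
\def\ol{\overline}
\def\wh{\widehat}
\def\pr{\mathbb{P}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diam}{diam}

\title{Beyond Entrywise Intervals: Exact and Optimal Confidence Regions for Importance Weights under Label Shift}
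\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Han and Ma showed that the label shift importance weights compatible with entrywise confidence intervals form an explicit polyhedron, the MaC region. They asked how to characterize and compute the smaller region obtained when the probabilities must also sum to one. We characterize it by at most $2K+2$ further inequalities, where $K$ is the number of classes, and prove that its marginal interval lengths are NP-hard to approximate within any factor. We also show that both regions can need order $K^2$ labeled observations before they start to shrink. We then construct, in polynomial time, a polyhedron that lies inside MaC for every sample and has the same finite-sample coverage guarantee, with no assumption on the classifier. At every balanced, well-conditioned instance with $N\gtrsim K\log(K/\delta)$ observations per domain, its diameter at level $1-\delta$ has order $\sqrt{K\log(K/\delta)/N}$. No valid region based on the same classifier outputs has a smaller order. For a prescribed weight, the construction also attains the optimal leading constant as $\delta\to0$.
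\end{abstract}

\section{Introduction}
Under label shift, class frequencies change between a source and a target population, but the features within each class keep their distribution. The ratios of the target to the source frequencies, called importance weights, then convert source averages into target averages. Guarantees for reweighted procedures, such as prediction sets \citep{podkopaev,si}, therefore depend on how precisely the weights are known.

The usual estimators solve a linear system whose matrix is the confusion matrix of a fixed classifier \citep{lipton,rlls}. Their error bounds involve unknown population quantities, and asymptotic theory \citep{tian} does not give coverage at a fixed sample size. \citet{si} obtained a finite-sample confidence region by placing an interval around each entry of the system and running Gaussian elimination on the intervals.

The closest work, and the tightest finite-sample region for the weights that we know of, is that of \citet{li}. Their main theorem (Theorem~3.2) identifies all nonnegative solutions of the interval system with a polyhedron defined by matrix constraints (MaC). It leaves two questions. First, MaC ignores that the entries are probabilities summing to one. Their Appendix~B poses the exact description and computation of regions under simplex or joint multinomial constraints as an open problem. Second, MaC is optimal only relative to the entrywise intervals, so its distance from the best valid region is unknown.

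In this work, we settle the simplex problem and give a region that is optimal without reference to any input intervals. We call the construction decorrelated constraints (DeC). Our contributions are the following.
\begin{itemize}
\item Exact region under simplex constraints: We describe this region by closed-form inequalities (Theorem~\ref{thm:simplex}). Membership is easy to test, but computing the marginal intervals is strongly NP-hard (Theorem~\ref{thm:hard}).
\item Cost of entrywise intervals: For a simple classifier and $m$ labeled observations, both this region and MaC have diameter at least of order $\min\{1,K/\sqrt m\}$, whichever valid binomial intervals are used (Proposition~\ref{prop:entry}).
\item A smaller region with the same guarantee: DeC consists of $2K$ linear constraints and is valid for every classifier and sample size (Theorem~\ref{thm:valid}). Its constraints can be added to MaC without lowering the nominal level (Corollary~\ref{cor:dom}).
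\item Optimality among all valid regions: We prove matching upper and lower bounds on the interval lengths (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:opt}). The lower bounds cover every construction based on joint multinomial constraints.
\end{itemize}

\section{Problem formulation and our goal}
\paragraph{Basic notation.}
Labels take values in $[K]=\{1,\dots,K\}$, with $K\ge2$. We observe an i.i.d.\ sample $(x_s,y_s)_{s=1}^m$ from the source law $P$ and, independently, the features $(x_{m+t})_{t=1}^n$ of an i.i.d.\ sample from the target law $Q$. A fixed classifier $g$ gives the predictions $a_s=g(x_s)$ and $b_t=g(x_{m+t})$ in $[K]$. Inequalities between arrays are entrywise. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the induced operator norms. We write $h(i)$ for entry $i$ of a row vector $h$, and $e_k$ for the $k$th unit column vector. The symbol $\lesssim$ hides an absolute constant.

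\paragraph{Importance weights under label shift.}
The laws $P$ and $Q$ have the same class-conditional distributions. Their label probabilities are $p_j>0$ and $\pi_j$, and the importance weights are $\omega_j^*=\pi_j/p_j$. Put $C^*_{ij}=P\{g(X)=i,Y=j\}$ and $q^*_i=Q\{g(X)=i\}$. Conditioning on the label gives $\C^*\bw^*=\q^*$ \citep{lipton}.

\paragraph{Our goal: the shortest valid intervals.}
A region $\Om$ is \emph{valid at level $1-\delta$} if it is a possibly randomized function of $(a_s,y_s)_{s\le m}$ and $(b_t)_{t\le n}$, and $\pr(\bw^*\in\Om)\ge1-\delta$ for every label shift pair $(P,Q)$. We measure its size by
\[
\len_k(\Om)=\sup_{\bw,\bw'\in\Om}|\omega_k-\omega_k'|,\qquad \diam_\infty(\Om)=\max_k\len_k(\Om),
\]
both taken to be zero if $\Om$ is empty. We seek a valid region for which these quantities are as small as possible and can be computed by linear programming.

\section{Finite-sample uncertainty quantification with joint constraints}
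\subsection{Preparation: entrywise matrix constraints}\label{sec:prep}
For each entry of $\C^*$ and $\q^*$, take a binomial confidence interval that depends only on the count for that entry and is valid for every success probability. These intervals form boxes $\mathcal C=[\ul\C,\ol\C]$ and $\mathcal Q=[\ul\q,\ol\q]$. Let $\delta_C>0$ and $\delta_q>0$ be the sums of their error levels, and let $\delta=\delta_C+\delta_q<1$. Theorem~3.2 of \citet{li} states that
\begin{equation}\label{eq:mac}
\MaC\equiv\{\bw\ge0:\C\bw=\q\text{ for some }\C\in\mathcal C,\ \q\in\mathcal Q\}
=\{\bw\ge0:\ol\C\bw\ge\ul\q,\ \ul\C\bw\le\ol\q\}.
\end{equation}
The simplex-constrained region is
\[
\Sim\equiv\Big\{\bw\ge0:\C\bw=\q\text{ for some }\C\in\mathcal C,\ \q\in\mathcal Q\text{ with }\sum_{i,j}C_{ij}=\sum_iq_i=1\Big\}.
\]
Both regions contain $\bw^*$ when $\C^*\in\mathcal C$ and $\q^*\in\mathcal Q$, so both are valid at level $1-\delta$.

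\subsection{Simplex constraints: the exact region and its limits}
The simplex constraints couple the rows of $\C$. For a fixed $\bw$, however, the rows interact through only two sums, and membership reduces to a question about a polygon. Define
\[
\varphi_{ij}(x)=\max\{\ul C_{ij}x,\ol C_{ij}x\},\qquad \varphi_i(x)=\max\{\ul q_ix,\ol q_ix\}.
\]
The next theorem is proved in Appendix~\ref{app:simplex}.

\begin{theorem}\label{thm:simplex}
A vector $\bw$ belongs to $\Sim$ if and only if $\bw\in\MaC$,
\begin{equation}\label{eq:s1}
\sum_{i=1}^K\max\{\ul q_i,(\ul\C\bw)_i\}\le1\le\sum_{i=1}^K\min\{\ol q_i,(\ol\C\bw)_i\},
\end{equation}
and, for every $k$ with $\omega_k>0$ and both signs $\rho\in\{-1,1\}$,
\begin{equation}\label{eq:s2}
\frac{\rho}{\omega_k}-\rho\le\sum_{i=1}^K\ \min_{l:\,\omega_l>0}\bigg\{\sum_{j=1}^K\varphi_{ij}\Big(\frac{\rho\,\omega_j}{\omega_l}-\rho\Big)+\varphi_i\Big(\frac{\rho}{\omega_k}-\frac{\rho}{\omega_l}\Big)\bigg\}.
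\end{equation}
In particular, membership can be decided with $O(K^3)$ arithmetic operations.
\end{theorem}

The marginal intervals of $\MaC$ are found by $2K$ linear programs. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does the same for $\Sim$. The proof is in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Given rational boxes $\mathcal C,\mathcal Q$ for which $\Sim$ is nonempty, it is strongly NP-hard to distinguish between
\[
\max_{\Sim}\omega_1=\min_{\Sim}\omega_1>0\qquad\text{and}\qquad\max_{\Sim}\omega_1=2\min_{\Sim}\omega_1>0.
\]
This remains true if every matrix in $\mathcal C$ is triangular and strictly diagonally dominant by rows. Hence $\len_1(\Sim)$ is NP-hard to approximate within any factor. Moreover, for $K=3r+2$ the region $\Sim$ can have $2^r$ connected components.
\end{theorem}

Even exact optimization over $\Sim$ would leave a statistical loss. Entrywise intervals allow all the errors in a row to point in the same direction, and two sum constraints do not prevent this. The following bound is proved in Appendix~\ref{app:entry}.

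\begin{proposition}\label{prop:entry}
Let $\C^*=\I/(2K)+\bm1\bm1^\top/(2K^2)$, $\bw^*=\bm1$ and $\delta\le1/8$. For all $m,n$ and all intervals as in Section~\ref{sec:prep}, with probability at least $1/2$,
\[
\len_1(\MaC)\ge\len_1(\Sim)\ge\frac1{100}\min\Big\{1,\frac K{\sqrt m}\Big\}.
\]
\end{proposition}

\subsection{DeC: inference via decorrelated constraints}\label{sec:dec}
To avoid this loss, we combine the equations first and bound the error afterwards. Let $\wh\C(S)$ be the empirical confusion matrix of a set $S$ of source indices, and let $\wh\q$ be the empirical distribution of the $b_t$. If a row vector $h$ is chosen before $S$ and the target sample are read, then $h\{\wh\C(S)\bw^*-\wh\q\}$ has mean zero. We add several such expressions, choosing each to cancel what the earlier ones left, until the coefficient of $\bw^*$ is almost $e_k^\top$. This recursion adapts the decorrelation idea of \citet{deshpande}.

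Fix $\delta\in(0,1)$, budgets $\delta_k\ge\delta/(2K)$ with $\sum_k\delta_k=\delta$, and $\theta\in(0,1/4]$. Set
\begin{gather*}
\lambda_k=\log(20/\delta_k),\qquad \ell=\log(40K/\delta),\qquad J=\lceil\log_2K\rceil+1,\\
m_0=\lfloor\theta m\rfloor,\qquad m_1=m-2m_0,\qquad m_j=\Big\lfloor\frac{m_0}{4\min\{j^2,J\}}\Big\rfloor\quad(2\le j\le J).
\end{gather*}
The default value of $\theta$ is $\min\{1/4,(K\ell/m)^{1/5}\}$. Split the source indices into a pilot block $S_0$ of size $m_0$, a main block $S_1$ of size $m_1$, and a reserve of size $m_0$. Put $\G=\wh\C(S_0)^{-1}$.

\paragraph{Constraint matrix.}
For each $k$, start from $v_{0k}=e_k^\top$ and define, for $j=1,\dots,J$,
\begin{equation}\label{eq:rec}
h_{jk}=v_{j-1,k}\G,\qquad v_{jk}=v_{j-1,k}-h_{jk}\wh\C(S_{jk}).
\end{equation}
Here $S_{1k}=S_1$. At a stage $j\ge2$, try consecutive unread blocks of size $m_j$ from the reserve, and let $S_{jk}$ be the first that gives $\|v_{jk}\|_2\le\|v_{j-1,k}\|_2/2$. Each $k$ reads the reserve from its beginning. Define the matrix $\A$, by its rows, and the vector $\z$ through
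\[
\A_{k\cdot}=\sum_{j=1}^Jh_{jk}\wh\C(S_{jk})=e_k^\top-v_{Jk},\qquad z_k=\sum_{j=1}^Jh_{jk}\wh\q.
\]

\paragraph{Radii.}
Let $\wh{\Var}$ denote the unbiased sample variance. For $\bw\in\mathbb R^K$, put
\begin{align*}
\wh\sigma_{jk}^2(\bw)&=\frac1{m_j}\wh{\Var}\{h_{jk}(a_s)\omega_{y_s}:s\in S_{jk}\}+\frac1n\wh{\Var}\{h_{jk}(b_t):t\le n\},\\
r_k(\bw)&=\sum_{j=1}^J\Big\{\sqrt{2j\lambda_k}\,\wh\sigma_{jk}(\bw)+7j\lambda_k\max_i|h_{jk}(i)|\Big(\frac{\|\bw\|_\infty}{m_j}+\frac1n\Big)\Big\},\\
\Lambda_k&=\sum_{j=1}^J\frac1{m_j}\Big\{2\Big(j\lambda_k\sum_{s\in S_{jk}}h_{jk}(a_s)^2\Big)^{1/2}+7j\lambda_k\max_i|h_{jk}(i)|\Big\}.
\end{align*}
Let $\Lambda=\max_k\Lambda_k$ and $\eta=\|\I-\A\|_\infty$. If $\eta+\Lambda<1$, then $\A$ is invertible, and we set
\begin{gather}
\wh\bw=\A^{-1}\z,\qquad R=\frac{\max_kr_k(\wh\bw)}{1-\eta-\Lambda},\notag\\
\DeC(\delta)=\big\{\bw\ge0:|(\A\bw-\z)_k|\le r_k(\wh\bw)+\Lambda_kR\text{ for all }k\big\}.\label{eq:dec}
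\end{gather}
The procedure \emph{abstains}, and returns the nonnegative orthant, if $\min\{n,m_0,\dots,m_J\}<2$, if $\wh\C(S_0)$ is singular, if the reserve runs out for some $k$, or if $\eta+\Lambda\ge1$.

Forming \eqref{eq:dec} takes $O(K^3\log K+K(m+n))$ operations, after which the marginal intervals are linear programs. No population quantity is used. The next theorem and its corollary are proved in Appendix~\ref{app:valid}.

\begin{theorem}\label{thm:valid}
For every classifier and all $m,n$, the region $\DeC(\delta)$ is valid at level $1-\delta$.
\end{theorem}

The union bound behind MaC does not use the independence of the two samples. The error budget that this leaves unspent is enough to pay for the new constraints.

\begin{corollary}\label{cor:dom}
The polyhedron $\Om_\cap\equiv\MaC\cap\DeC(\delta_C\delta_q)$ is contained in $\MaC$ for every sample and is valid at the same level $1-\delta_C-\delta_q$.
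\end{corollary}

\subsection{Analysis: optimal length of the confidence intervals}
Suppose now that $\C^*$ is invertible, and let $w_k$ be row $k$ of $\W=(\C^*)^{-1}$. For a row vector $h$, define
\[
\sigma^2(h)=\frac1m\Var\{h(a_1)\omega^*_{y_1}\}+\frac1n\Var\{h(b_1)\},\qquad\sigma_k=\sigma(w_k).
\]
Thus $\sigma_k$ is the delta-method standard error for $\omega_k^*$. Let $\tau$ be the smallest singular value of $\C^*$, and let $\mu$ be the largest of its row and column sums. Put
\[
B=\|\bw^*\|_\infty,\qquad D=\frac{\mu}{\tau^2},\qquad \bar\sigma^2=\frac{\|\q^*\|_\infty}{\tau^2}\Big(\frac Bm+\frac1n\Big).
\]
The number $D$ is an effective number of classes, and $\bar\sigma$ is an upper bound for every $\sigma_k$. The proof of the following theorem is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
There are absolute constants $c_0,c_1>0$ with the following property. If
\[
\varepsilon\equiv\theta+\theta^{-3/2}\sqrt{D\ell/m}+\sqrt{K\ell/n}\le c_0,
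\]
then with probability at least $1-\delta$, simultaneously for all $k$,
\[
\len_k\{\DeC(\delta)\}\le2\sqrt{2\log(20/\delta_k)}\,(\sigma_k+c_1\varepsilon\bar\sigma).
\]
\end{theorem}

The lower bound holds at the given instance, even for a competitor designed with that instance in mind. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\Om$ be valid at level $1-\delta$, let $\lambda=\log(1/\delta)$, and let $\gamma\in(0,1/2]$. Suppose that
\[
\sqrt{8\lambda}\,\bar\sigma\le\min_j\omega_j^*\qquad\text{and}\qquad\sqrt{8\lambda(D/m+K/n)}\le\gamma\sigma_k/\bar\sigma.
\]
Then, with probability at least $1-2\delta^{\gamma^2}$,
\[
\len_k(\Om)\ge2(1-\gamma)^4\sqrt{2\log(1/\delta)}\,\sigma_k.
\]
\end{theorem}

For $L\ge1$, call an instance \emph{$L$-regular} if $\tau\ge1/(LK)$, $\mu\le L/K$, and $1/L\le\omega_j^*\le L$ for all $j$. At such instances the bounds match, including the logarithm. See Appendix~\ref{app:opt} for the proof.

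\begin{corollary}\label{cor:opt}
Let $N=\min\{m,n\}$ and $\delta\le1/256$, and use the default $\theta$. There are constants $c_L,C_L>0$, depending only on $L$, such that the following statements hold for $L$-regular instances.
\begin{enumerate}
\item[(a)] If $N\ge C_LK\log(K/\delta)$, then with probability at least $1-\delta$,
\[
\diam_\infty\{\DeC(\delta)\}\le C_L\sqrt{K\log(K/\delta)/N}.
\]
The same holds for $\Om_\cap$ when MaC divides $\delta$ equally among its $K^2+K$ intervals.
\item[(b)] For all $m,n$ and every $\Om$ valid at level $1-\delta$, with probability at least $1/2$,
\[
\diam_\infty(\Om)\ge c_L\min\big\{1,\sqrt{K\log(K/\delta)/N}\big\}.
\]
\item[(c)] Suppose that $L$ is fixed, $\delta\to0$ and $N/\{K\log(K/\delta)\}\to\infty$. For any index $k$ and any $\Om$ valid at level $1-\delta$, with probability tending to one,
\[
\len_k\{\DeC(\delta)\}\le\{1+o(1)\}\sqrt{\frac{\log(1/\delta_k)}{\log(1/\delta)}}\ \len_k(\Om).
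\]
\end{enumerate}
\end{corollary}

The factor in (c) tends to one for a prescribed weight that receives $\delta_k\ge\delta/2$, however fast $K$ grows. It tends to one for each weight if $\log K=o\{\log(1/\delta)\}$.

\begin{remark}[Separation from entrywise regions]
The instance in Proposition~\ref{prop:entry} is $2$-regular. Take $m=n$ and fix $\delta$. The diameters of $\MaC$ and $\Sim$ can tend to zero only if $m/K^2\to\infty$, whereas that of $\Om_\cap$ tends to zero as soon as $m/(K\log K)\to\infty$. For $m\ge K^2$, the diameter improves by a factor of order at least $\sqrt{K/\log K}$.
\end{remark}

\begin{remark}[Unbalanced classes and extreme shifts]
Assuming that the smallest singular value of $\ul\C$ is at least $1/(LK)$ and that $m\gtrsim L^2K^5\ell$, \citet[Appendix~G]{li} bound $\diam_\infty(\MaC)$ by a multiple of $\sqrt\ell\,(L^2K^4/\sqrt m+LK^{3/2}/\sqrt n)$. The analogous assumption $\tau\ge1/(LK)$ gives $B\le LK$ and $D\le L^2K^2$. With $\theta$ a small constant, $m\gtrsim L^2K^2\ell$ and $n\gtrsim K\ell$, Theorem~\ref{thm:upper} yields
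\[
\diam_\infty\{\DeC(\delta)\}\lesssim\sqrt\ell\,\Big\{\frac{(LK)^{3/2}}{\sqrt m}+\frac{LK}{\sqrt n}\Big\}.
\]
Neither power of $K$ can be lowered. Take $\C^*=\I/K$ and $\pi_1=1/2$, with the other $\pi_j$ equal. Then $\sigma_1^2=K^2\{(K-1)/m+1/n\}/4$, and Theorem~\ref{thm:lower} applies for large $m,n$.
\end{remark}

\section{Discussion}
The simplex-constrained region has a short exact description, but optimizing over it is intractable, and it keeps the statistical loss of entrywise intervals. Adding the $2K$ decorrelated constraints to MaC removes this loss and preserves convexity. The improvement carries over to prediction. By Theorems~3.7 and~3.9 of \citet{li}, their robust conformal set at level $1-\alpha$ has coverage $1-\alpha-\delta$ for any valid weight region and is monotone in that region. Using $\Om_\cap$ in place of $\MaC$ therefore keeps the guarantee and never enlarges a prediction set.

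Our results have several limitations. The lower bounds concern methods that see the features only through $g$, at weights away from zero. The leading constant is shown to be sharp only as $\delta\to0$. The hardness theorem concerns worst-case boxes, in which some intervals have zero width. For joint multinomial constraints, we bound what any such region can achieve but do not describe a particular one exactly. Finally, we have not optimized $c_0$ and $c_1$, and we report no experiments.

\appendix
\section{Details of related work}
\paragraph{Interval systems with dependent entries.}
As \citet{li} note, \eqref{eq:mac} is the nonnegative case of the theorem of \citet{op}. \citet{rohn} describes the nonnegative solutions by linear inequalities when each column sum is restricted separately. The total-sum constraint treated here couples the columns. Other dependence structures are studied in \citep{alefeld,hladik}. \citet{rk} prove NP-hardness for solutions of unrestricted sign, a difficulty that disappears on the nonnegative orthant by \eqref{eq:mac}. Our reduction uses strict convexity to force variables to the ends of their intervals, a standard device in nonconvex optimization \citep{sahni}.

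\paragraph{Inference from estimating equations.}
Bounding a residual at the true parameter goes back to \citet{ar}. \citet{ppi} give finite-sample intervals for a target mean under label shift, and note that these become more conservative as the number of classes grows. Approximate inverses computed on a separate sample are used for instrumental variables in \citep{gautier}. Recursions like \eqref{eq:rec} are used for asymptotic inference from adaptively collected data in \citep{deshpande,khamaru}. We add observable radii, which give coverage without conditions, and the rule of retrying blocks of decreasing size, which gives the exact order of the sample size requirement. Our lower bounds use the classical two-point and mixture methods; see \citep{cailow} for their role in bounding interval length.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:simplex}}\label{app:simplex}
\begin{proof}
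Both sets in the theorem are contained in $\MaC$, and neither contains $0$. Fix a nonzero $\bw\in\MaC$. For each row $i$, define subsets of the $(x,y)$-plane by
\[
Z_i=\Big\{\Big(\sum_jc_j,\sum_jc_j\omega_j\Big):c_j\in[\ul C_{ij},\ol C_{ij}]\Big\},\qquad Y_i=Z_i\cap\{\ul q_i\le y\le\ol q_i\}.
\]
Each $Y_i$ is a convex polygon, possibly degenerate, and is nonempty because $\bw\in\MaC$. By definition, $\bw\in\Sim$ if and only if $(1,1)$ lies in the Minkowski sum $Y=Y_1+\dots+Y_K$.

The set $Z_i$ is a sum of segments parallel to the vectors $(1,\omega_j)$. So every one-dimensional face of $Y_i$ is parallel to one of these vectors or to $(1,0)$. The same holds for $Y$, since a face of a Minkowski sum is a sum of faces. Consider the linear functions $y$ and $y/\omega_k-x$, for $\omega_k>0$. Each one-dimensional face of $Y$ lies in a level set of one of them, and at least two of them are linearly independent. Therefore a point belongs to $Y$ exactly when each of these functions takes there a value between its minimum and maximum over $Y$. The independence covers the cases where $Y$ is a segment or a point.

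Extrema of linear functions add under Minkowski sums. The range of $y$ on $Y_i$ is the interval from $\max\{\ul q_i,(\ul\C\bw)_i\}$ to $\min\{\ol q_i,(\ol\C\bw)_i\}$. So the condition for the function $y$ is \eqref{eq:s1}.

For the other functions, apply linear programming duality to the constraint $\sum_jc_j\omega_j=y$, with multiplier $\rho t$. This gives
\[
\max_{Y_i}\rho\Big(\frac y{\omega_k}-x\Big)=\min_{t\in\mathbb R}\Big\{\sum_j\varphi_{ij}(\rho t\omega_j-\rho)+\varphi_i\Big(\frac\rho{\omega_k}-\rho t\Big)\Big\}.
\]
The function of $t$ is convex, piecewise linear and bounded below. Its breakpoints belong to the nonempty set $\{1/\omega_l:\omega_l>0\}$, so it attains its minimum on this set. Summing over $i$ shows that the remaining conditions are \eqref{eq:s2}.

The sums over $j$ in \eqref{eq:s2} do not depend on $k$. Computing them once gives the operation count.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
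\begin{proof}
Take a graph with $d$ vertices and an integer $1\le r\le d$. Create one class for each vertex, one for each edge, and two further classes $\alpha,\beta$, in this order. Consider the following system in unknowns $x\ge0$:
\begin{align*}
c_vx_v&=2&&\text{for each vertex $v$, where }c_v\in[1,2],\\
x_u+x_v+3x_e&=3&&\text{for each edge }e=\{u,v\},\\
\textstyle\sum_vx_v+(d+1)x_\alpha&=2d,\\
(d+1)x_\alpha+(d+2)x_\beta&=d-r.
\end{align*}
Only the $c_v$ are uncertain. Every coefficient matrix is lower triangular and strictly diagonally dominant by rows.

Let $T_C$ be $2d-r$ plus the sum of all fixed coefficients, and let $T_q$ be the sum of the right-hand sides. Divide the coefficients by $T_C$ and the right-hand sides by $T_q$ to obtain $\mathcal C$ and $\mathcal Q$. All numerators and denominators are polynomially bounded in $d$. The weights are $\bw=(T_C/T_q)x$, and the simplex constraints reduce to $\sum_vc_v=2d-r$.

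The last two equations give $(d+2)x_\beta=\sum_vx_v-d-r$, so $\sum_vx_v\ge d+r$. On the other hand, $2/c\le3-c$ on $[1,2]$, with equality only at the endpoints. Hence
\[
\sum_vx_v=\sum_v\frac2{c_v}\le3d-(2d-r)=d+r.
\]
Equality must hold, so every $x_v$ is $1$ or $2$, and exactly $r$ of them equal $2$. The conditions $x_e\ge0$ say that these $r$ vertices are independent. Conversely, each independent set of size $r$ gives a unique nonnegative solution. Thus $\Sim$ is in bijection with the independent sets of size $r$. A graph consisting of $r$ disjoint edges gives $2^r$ points with $K=3r+2$.

It is NP-hard to decide whether a graph $\Gamma$ has an independent set of size $r$. Add $r$ new vertices, mutually nonadjacent and each adjacent to all vertices of $\Gamma$. Apply the construction to the enlarged graph, with a new vertex as class $1$. The new vertices give a solution with $x_1=2$. All other solutions correspond to independent sets of size $r$ in $\Gamma$ and have $x_1=1$. So the second alternative in the theorem holds if $\Gamma$ has such a set, and the first holds otherwise.
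\end{proof}

\subsection{Proof of Proposition~\ref{prop:entry}}\label{app:entry}
\begin{proof}
Put $x=\min\{K^{-2},K^{-1}m^{-1/2}\}/50$. Every entry $c$ of $\C^*$ satisfies $c(1-c)\ge1/(4K^2)$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the total variation distance between $\mathrm{Binomial}(m,c)$ and $\mathrm{Binomial}(m,c\pm x)$ is at most
\[
\sqrt{\frac{mx^2}{2c(1-c)}}\le\frac{\sqrt2}{50}<0.03.
\]
The interval for this entry is also valid at $c\pm x$. For either sign, it therefore misses that point with probability at most $0.03$ plus its own error level.

Let $U$ be the set of $j\ne1$ for which the interval for entry $(1,j)$ contains $C^*_{1j}+x$ and the interval for entry $(j,j)$ contains $C^*_{jj}-x$. Then $\E(K-1-|U|)\le(0.06+\delta)(K-1)$. By Markov's inequality and a union bound, with probability at least $1-0.12-3\delta\ge1/2$ we have
\[
|U|\ge(K-1)/2,\qquad\C^*\in\mathcal C,\qquad\q^*\in\mathcal Q.
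\]
On this event $\bm1\in\Sim$. Also, $\C'=\C^*+x\sum_{j\in U}(e_1-e_j)e_j^\top$ lies in $\mathcal C$ and has total sum one. Define
\[
\omega_j=\frac1{1-2Kx}\quad(j\in U),\qquad\omega_1=1-\frac{2Kx|U|}{1-2Kx},\qquad\omega_j=1\quad\text{otherwise}.
\]
Then $\bw\ge0$ and $\sum_j\omega_j=K$, so $\C^*\bw=(\bw+\bm1)/(2K)$. Substitution gives $\C'\bw=\bm1/K=\q^*$. Hence $\bw\in\Sim$, and $\len_1(\Sim)\ge2Kx|U|\ge K^2x/2$.
\end{proof}

\subsection{Concentration inequalities}\label{app:tools}
We use four published inequalities. In (I1), (I3) and (I4), the $\xi_s$ are independent, centered, and bounded by $b$ in the norm shown.
\begin{enumerate}
\item[(I1)] For real $\xi_s$ with $\sum\E\xi_s^2\le v$, we have $\pr(|\sum\xi_s|>\sqrt{2vx}+bx/3)\le2e^{-x}$ \citep[Theorem~2.10]{blm}.
\item[(I2)] For $M\ge2$ i.i.d.\ variables in $[0,1]$, the sample and population standard deviations differ by more than $\sqrt{2x/(M-1)}$ with probability at most $2e^{-x}$ \citep[Theorem~10]{mp}.
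\item[(I3)] For $K\times K$ matrices $\xi_s$ with $\|\sum\E\xi_s\xi_s^\top\|_2\le v$ and $\|\sum\E\xi_s^\top\xi_s\|_2\le v$, we have $\pr(\|\sum\xi_s\|_2>\sqrt{2vx}+2bx/3)\le2Ke^{-x}$ \citep[Theorem~1.6]{tropp}.
\item[(I4)] For Euclidean vectors $\xi_s$ with $\sum\E\|\xi_s\|_2^2\le v$, we have $\pr(\|\sum\xi_s\|_2>t)\le2\exp\{-t^2/(2v+2bt/3)\}$ \citep[Theorem~3.4]{pinelis}.
\end{enumerate}

\begin{lemma}\label{lem:eb}
Let $X_1,\dots,X_M$ and $Y_1,\dots,Y_n$ be independent i.i.d.\ samples with a common mean, where $M,n\ge2$, $|X_s|\le u$ and $|Y_t|\le u'$. Put $\beta=u/M+u'/n$ and $s^2=\Var(X_1)/M+\Var(Y_1)/n$. Define $\wh s$ in the same way from the sample variances. For $x>0$, with probability at least $1-6e^{-x}$,
\[
|\wh s-s|\le4\sqrt x\,\beta\qquad\text{and}\qquad|\bar X-\bar Y|\le\sqrt{2x}\,\wh s+7x\beta.
\]
\end{lemma}
\begin{proof}
By (I2), outside an event of probability $4e^{-x}$, the two sample standard deviations have errors at most $4u\sqrt{x/M}$ and $4u'\sqrt{x/n}$. The triangle inequality in $\mathbb R^2$ gives the first claim. By (I1), $|\bar X-\bar Y|\le\sqrt{2x}\,s+2x\beta/3$ outside an event of probability $2e^{-x}$. The second claim follows because $4\sqrt2+2/3<7$.
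\end{proof}

\subsection{Proofs of Theorem~\ref{thm:valid} and Corollary~\ref{cor:dom}}\label{app:valid}
\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We may assume that $n$ and all $m_j$ are at least $2$. Fix $k$, and call each use of a block at stage $j$, accepted or not, a trial. Stage $1$ has one trial. For $j\ge2$ we have $m_j\ge m_0/(8\min\{j^2,J\})$, so stage $j$ has at most $8j^2$ trials.

Condition on the source observations that row $k$ has read before a given trial, including the pilot. They determine whether the trial occurs, its block $S$, and the vector $h=h_{jk}$. The observations in $S$ and the target observations are still independent i.i.d.\ samples, because the acceptance rule does not use the target sample. The variables $h(a_s)\omega^*_{y_s}$ and $h(b_t)$ have the common mean $h\C^*\bw^*=h\q^*$. So Lemma~\ref{lem:eb} applies with $x=j\lambda_k$ and
\[
\beta=\beta_{jk}\equiv\max_i|h_{jk}(i)|\,\big(\|\bw^*\|_\infty/m_j+1/n\big).
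\]
Let $\mathcal E$ be the event that its conclusions hold in all trials for all $k$. Then
\begin{equation}\label{eq:E}
\pr(\mathcal E^c)\le\sum_k\Big(6e^{-\lambda_k}+48\sum_{j\ge2}j^2e^{-j\lambda_k}\Big)\le\delta\Big(0.3+48\sum_{j\ge2}\frac{j^2}{20^j}\Big)\le0.84\,\delta.
\end{equation}

An abstention always covers $\bw^*$. Suppose that $\mathcal E$ holds and the procedure does not abstain. Summing over the accepted trials gives
\[
|(\A\bw^*-\z)_k|=\Big|\sum_jh_{jk}\{\wh\C(S_{jk})\bw^*-\wh\q\}\Big|\le r_k(\bw^*).
\]
The sample standard deviation is a seminorm of the data. Therefore
\[
|\wh\sigma_{jk}(\bw)-\wh\sigma_{jk}(\bw')|\le\|\bw-\bw'\|_\infty\Big\{\frac{\sum_{s\in S_{jk}}h_{jk}(a_s)^2}{m_j(m_j-1)}\Big\}^{1/2}.
\]
Since $m_j-1\ge m_j/2$, it follows that
\begin{equation}\label{eq:lip}
|r_k(\bw)-r_k(\bw')|\le\Lambda_k\|\bw-\bw'\|_\infty.
\end{equation}
Every $\bw$ satisfies the identity
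\begin{equation}\label{eq:id}
\bw-\wh\bw=(\A\bw-\z)+(\I-\A)(\bw-\wh\bw).
\end{equation}
Hence $\|\bw^*-\wh\bw\|_\infty\le\max_kr_k(\wh\bw)+(\Lambda+\eta)\|\bw^*-\wh\bw\|_\infty$, which means that $\|\bw^*-\wh\bw\|_\infty\le R$. By \eqref{eq:lip}, $r_k(\bw^*)\le r_k(\wh\bw)+\Lambda_kR$. Thus $\bw^*\in\DeC(\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dom}]
The events $\{\C^*\in\mathcal C\}$ and $\{\q^*\in\mathcal Q\}$ are independent. Together with Theorem~\ref{thm:valid}, this gives
\[
\pr(\bw^*\in\Om_\cap)\ge(1-\delta_C)(1-\delta_q)-\delta_C\delta_q=1-\delta_C-\delta_q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first record some deterministic bounds. Since $\tau\le\|\C^*e_j\|_2\le p_j\le\mu$, we have $B\le1/\tau\le D$ and $D\mu\ge1$. Also $\E\{h(a_1)\omega^*_{y_1}\}^2\le B\sum_ih(i)^2q_i^*$, so the seminorm $\sigma$ satisfies
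\begin{equation}\label{eq:sig}
\sigma(h)\le\tau\bar\sigma\|h\|_2,\qquad\text{and in particular}\quad\sigma_k\le\bar\sigma.
\end{equation}
If $\omega_j^*=B$, then $\|\q^*\|_\infty\ge B\max_iC^*_{ij}\ge B\|\C^*e_j\|_2^2/p_j\ge B/D$. Moreover $\|\q^*\|_\infty\ge1/K$. Thus $B/m+1/n\le\|\q^*\|_\infty(D/m+K/n)$, which is equivalent to
\begin{equation}\label{eq:range}
B/m+1/n\le\tau\bar\sigma\sqrt{D/m+K/n}.
\end{equation}

\begin{proof}
Throughout, $c_0$ is a sufficiently small absolute constant. Note that $\lambda_k\le\ell$, $J\le2\ell$ and $2K\le2^J\le4K$. The hypothesis gives $n\ge2$, $\mu m\ge\ell/\varepsilon^2$, $m_0\ge\theta m/2$, and
\[
\kappa\equiv\sqrt{D\ell/m_0}\le\sqrt2\,\theta\varepsilon.
\]
Since $m_0/(4J)\ge D/(8\kappa^2)$ is large, the block sizes for $j\ge2$ satisfy
\begin{equation}\label{eq:blocks}
m_j\ge\frac{\theta m}{16j^2},\qquad m_j\ge\frac D{16\kappa^2},\qquad\sum_{j=2}^Jm_j\le\frac{m_0}4\sum_{j=2}^J\Big(\frac1{j^2}+\frac1J\Big)\le\frac{m_0}2.
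\end{equation}

\emph{Step 1: the pilot and main blocks.}
Let $Z=e_{a_1}e_{y_1}^\top$. The matrices $\E ZZ^\top$ and $\E Z^\top Z$ are diagonal with entries at most $\mu$, and $\|Z-\C^*\|_2\le2$. By (I3) and $m_1\ge m_0$, outside an event of probability $4Ke^{-\ell}=\delta/10$,
\begin{equation}\label{eq:pilot}
\|\wh\C(S_j)-\C^*\|_2\le\sqrt{\frac{2\mu\ell}{m_0}}+\frac{4\ell}{3m_0}\le2\tau\kappa\qquad(j=0,1).
\end{equation}
Then $\wh\C(S_0)$ is invertible. Using $\G-\W=\G\{\C^*-\wh\C(S_0)\}\W$ and $v_{1k}=h_{1k}\{\wh\C(S_0)-\wh\C(S_1)\}$, we get
\begin{equation}\label{eq:G}
\|\G\|_2\le2/\tau,\qquad\|h_{1k}-w_k\|_2\le4\kappa/\tau,\qquad\|v_{1k}\|_2\le8\kappa.
\end{equation}
By the Chernoff bound, outside a further event of probability $Ke^{-\mu m/3}\le\delta/40$, no predicted label occurs more than $2\mu m$ times in the source sample. In that case
\begin{equation}\label{eq:counts}
\sum_{s\le m}h(a_s)^2\le2\mu m\|h\|_2^2\qquad\text{for all }h.
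\end{equation}

\emph{Step 2: the reserve suffices.}
Condition on pilot and main blocks satisfying \eqref{eq:pilot}, and extend the reserve to an infinite i.i.d.\ sequence. Fix $k$ and consider a trial with block $S$ at a stage $j\ge2$. Write $v=v_{j-1,k}$ and $h=v\G$. If $v=0$, the trial is accepted. Otherwise, the candidate for $v_{jk}$ is
\[
v-h\wh\C(S)=h\{\wh\C(S_0)-\C^*\}+h\{\C^*-\wh\C(S)\}.
\]
The first term has norm at most $4\kappa\|v\|_2\le\|v\|_2/4$. Given the past, the second is an average of the $m_j$ i.i.d.\ centered vectors $h\C^*-h(a_s)e_{y_s}^\top$. Their norms are at most $2\|h\|_2\le4D\|v\|_2$, and their second moments are at most $\mu\|h\|_2^2\le4D\|v\|_2^2$. Apply (I4) with $t=m_j\|v\|_2/4$. The conditional probability of rejection is at most
\[
2e^{-m_j/(139D)}\le e^{-2cm_j/D},\qquad c=1/300.
\]
Here we used that $m_j/D$ is large by \eqref{eq:blocks}. For the same reason $e^{-cm_j/D}\le1/2$.

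Let $f_j$ be the number of rejections at stage $j$. Conditionally on the earlier stages,
\[
\E\,e^{cm_jf_j/D}\le\sum_{f\ge0}e^{cm_jf/D}e^{-2cm_jf/D}\le2.
\]
By \eqref{eq:blocks}, the actual reserve runs out only if $\sum_jm_jf_j>m_0/2$. Markov's inequality bounds the probability of this event by
\[
2^Je^{-cm_0/(2D)}\le4Ke^{-c\ell/(2\kappa^2)}\le4Ke^{-2\ell}.
\]
The union over $k$ has probability at most $\delta/400$.

The exceptional events in Steps 1 and 2 and in \eqref{eq:E} have total probability less than $\delta$. We work outside them from now on.

\emph{Step 3: the corrections are small.}
The acceptance rule and \eqref{eq:G} give $\|v_{jk}\|_2\le2^{4-j}\kappa$ for $j\ge1$. Hence $\|h_{jk}\|_2\le2^{6-j}\kappa/\tau$ for $j\ge2$. By \eqref{eq:blocks},
\begin{equation}\label{eq:small}
\sum_{j=2}^Jj\,\frac m{m_j}\|h_{jk}\|_2\lesssim\frac\kappa{\theta\tau}\sum_{j\ge2}j^32^{-j}\lesssim\frac\varepsilon\tau.
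\end{equation}
For the first stage, $\|h_{1k}\|_2\le2/\tau$ and $m/m_1\le1+4\theta$. Using \eqref{eq:counts} and $\lambda_k\le\mu m$, we obtain
\[
\Lambda_k\le\Big(2\sqrt{\frac{2\mu\lambda_k}m}+\frac{7\lambda_k}m\Big)\sum_{j=1}^Jj\,\frac m{m_j}\|h_{jk}\|_2\lesssim\sqrt{\frac{D\lambda_k}m}.
\]
Also $\eta=\max_k\|v_{Jk}\|_1\le\sqrt K\,2^{4-J}\kappa\le8\kappa/\sqrt K$. Since $\ell\le\lambda_k+\log(2K)\le K\lambda_k$, we conclude that
\begin{equation}\label{eq:Lam}
\Lambda_k+\eta\lesssim\varepsilon\sqrt{\lambda_k/\ell}\qquad\text{for all }k.
\end{equation}
In particular $2\Lambda+\eta\le1/2$, and the procedure does not abstain.

\emph{Step 4: the radii at $\bw^*$.}
On $\mathcal E$,
\[
\wh\sigma_{jk}(\bw^*)\le\sqrt{m/m_j}\,\sigma(h_{jk})+4\sqrt{j\lambda_k}\,\beta_{jk}.
\]
By \eqref{eq:range}, $\sqrt{\lambda_k}\,\beta_{jk}\le(m/m_j)\,\varepsilon\tau\bar\sigma\|h_{jk}\|_2$. Therefore
\[
r_k(\bw^*)\le\sqrt{2\lambda_k}\sum_{j=1}^Jj\,\frac m{m_j}\big\{\sigma(h_{jk})+9\varepsilon\tau\bar\sigma\|h_{jk}\|_2\big\}.
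\]
By \eqref{eq:sig} and \eqref{eq:G}, the term $j=1$ of the sum is at most $(1+4\theta)(\sigma_k+4\kappa\bar\sigma+18\varepsilon\bar\sigma)$. By \eqref{eq:sig} and \eqref{eq:small}, the other terms add up to $O(\varepsilon\bar\sigma)$. Thus
\begin{equation}\label{eq:rad}
r_k(\bw^*)\le\sqrt{2\lambda_k}\,\{\sigma_k+O(\varepsilon\bar\sigma)\}.
\end{equation}

\emph{Step 5: the lengths.}
The proof of Theorem~\ref{thm:valid} shows that $\|\bw^*-\wh\bw\|_\infty\le R$. So \eqref{eq:lip} gives $r_k(\wh\bw)\le r_k(\bw^*)+\Lambda_kR$. It follows that $(1-\eta-2\Lambda)R\le\max_kr_k(\bw^*)$, and hence $R\lesssim\sqrt\ell\,\bar\sigma$.

Let $\bw\in\DeC(\delta)$. Then $\|\A\bw-\z\|_\infty\le(1-\eta)R$, so \eqref{eq:id} gives $\|\bw-\wh\bw\|_\infty\le R$. Now take coordinate $k$ in \eqref{eq:id} and use \eqref{eq:Lam} and \eqref{eq:rad}:
\[
|\omega_k-\wh\omega_k|\le r_k(\bw^*)+(2\Lambda_k+\eta)R\le\sqrt{2\lambda_k}\,\{\sigma_k+O(\varepsilon\bar\sigma)\}.
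\]
The length in coordinate $k$ is at most twice this bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Put $t=(1-\gamma)^3\sqrt{2\lambda}$, $\phi(i,j)=w_k(i)\omega_j^*-\omega_k^*$ and $\psi(i)=w_k(i)-\omega_k^*$. Both $\phi(a_1,y_1)$ and $\psi(b_1)$ are centered, and $\sigma_k^2=\E\phi^2/m+\E\psi^2/n$. Since $|w_k(i)|\le1/\tau$, we have $|\phi|\le2B/\tau$ and $|\psi|\le2/\tau$. For a sign $\rho$, define
\[
C'_{ij}=C^*_{ij}\Big\{1-\frac{\rho t\,\phi(i,j)}{m\sigma_k}\Big\},\qquad q'_i=q_i^*\Big\{1+\frac{\rho t\,\psi(i)}{n\sigma_k}\Big\}.
\]
By \eqref{eq:range} and the second hypothesis, each relative change is at most $2t(B/m+1/n)/(\tau\sigma_k)\le\gamma$. So $\C'$ and $\q'$ are probability distributions with the same supports as $\C^*$ and $\q^*$.

\emph{The perturbed weights.}
Let $\mathbf E=\C'-\C^*$ and $d=\q'-\C'\bw^*$. For every row vector $h$,
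\[
hd=\frac{\rho t}{\sigma_k}\Big[\frac1m\E\{h(a_1)\omega^*_{y_1}\phi(a_1,y_1)\}+\frac1n\E\{h(b_1)\psi(b_1)\}\Big].
\]
The bracket is the bilinear form associated with $\sigma^2$, evaluated at $(h,w_k)$. Hence $w_kd=\rho t\sigma_k$ and $|hd|\le t\sigma(h)$. By \eqref{eq:sig}, $\|\W d\|_2\le t\bar\sigma$.

For unit vectors $u,v$, the Cauchy--Schwarz inequality gives
\[
|u^\top\mathbf Ev|=\frac t{m\sigma_k}\big|\E\{u_{a_1}v_{y_1}\phi(a_1,y_1)\}\big|\le t\sqrt{\mu/m}.
\]
So $\|\W\mathbf E\|_2\le t\sqrt{D/m}\le\gamma\sigma_k/(2\bar\sigma)\le1/4$, and $\C'$ is invertible. The vector $\bw'=(\C')^{-1}\q'$ satisfies $(\I+\W\mathbf E)(\bw'-\bw^*)=\W d$. Consequently
\[
\|\bw'-\bw^*\|_2\le2t\bar\sigma,\qquad\rho(\omega'_k-\omega^*_k)\ge t\sigma_k-\frac{\gamma\sigma_k}{2\bar\sigma}\,2t\bar\sigma=(1-\gamma)t\sigma_k.
\]
The first hypothesis now gives $\bw'\ge0$. Let $P'$ have density $C'_{g(x),y}/C^*_{g(x),y}$ with respect to $P$, and let $Q'$ have density $\omega'_y$ with respect to $P'$. The total mass of $Q'$ is $\bm1^\top\C'\bw'=1$. Thus $(P',Q')$ is a label shift pair with parameters $(\C',\q',\bw')$.

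\emph{Change of measure.}
The likelihood ratio of the observed labels and predictions is $\mathcal L=\prod_{s=1}^{m+n}(1+\xi_s)$. Under the original law, the $\xi_s$ are independent and centered, with $|\xi_s|\le\gamma$ and $\sum\E\xi_s^2=t^2$. For $|\xi|\le\gamma$, Taylor's theorem gives
\[
(1+\xi)^{-\gamma}\le1-\gamma\xi+\frac{\gamma(1+\gamma)\xi^2}{2(1-\gamma)^3}.
\]
Hence $\E\mathcal L^{-\gamma}\le\exp\{\gamma(1+\gamma)(1-\gamma)^3\lambda\}$. Let $F=\{\bw'\notin\Om\}$. Validity at $(P',Q')$ means that $\E(\mathcal L1_F)\le\delta$. By H\"older's inequality,
\[
\pr(F)\le\{\E(\mathcal L1_F)\}^{\frac\gamma{1+\gamma}}(\E\mathcal L^{-\gamma})^{\frac1{1+\gamma}}\le\exp\Big[-\gamma\lambda\Big\{\frac1{1+\gamma}-(1-\gamma)^3\Big\}\Big].
\]
For $\gamma\le1/2$ we have $1/(1+\gamma)\ge1-\gamma+2\gamma^2/3$. So the expression in the last braces is at least $\gamma(2-7\gamma/3+\gamma^2)\ge\gamma$, and $\pr(F)\le\delta^{\gamma^2}$.

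With probability at least $1-2\delta^{\gamma^2}$, the region therefore contains the perturbed weights for both signs. Their $k$th coordinates differ by at least $2(1-\gamma)t\sigma_k$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:opt}}\label{app:opt}
\begin{proof}
At an $L$-regular instance, $p_j\in[1/(LK),L/K]$ and $\pi_j\in[1/(L^2K),L^2/K]$. Also $D\le L^3K$ and $\|\q^*\|_\infty\le L^2/K$. Since $w_k\C^*=e_k^\top$, the conditional mean of $w_k(g(X))$ given $Y=j$ is $1/p_k$ if $j=k$ and $0$ otherwise, in both domains. A variance is at least the variance of a conditional mean, so
\begin{equation}\label{eq:reg}
\frac K{2L^4N}\le\frac{(\omega_k^*)^2(1-p_k)}{mp_k}+\frac{\omega_k^*(1-\pi_k)}{np_k}\le\sigma_k^2\le\bar\sigma^2\le\frac{2L^5K}N.
\end{equation}

\emph{Part (a).}
For large $C_L$, the default $\theta$ equals $(K\ell/m)^{1/5}$, and
\begin{equation}\label{eq:eps}
\varepsilon\le(1+L^{3/2})(K\ell/m)^{1/5}+\sqrt{K\ell/n}\le c_0.
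\end{equation}
The claim follows from Theorem~\ref{thm:upper} and \eqref{eq:reg}. Under the equal division, $\delta_C\delta_q=\delta^2K/(K+1)^2\ge\delta^2/(3K)$. So $\log\{K/(\delta_C\delta_q)\}\le4\log(K/\delta)$, and the same argument applies to $\Om_\cap$.

\emph{Part (b).}
First assume that $N\ge N_0\equiv\lceil C_LK\log(K/\delta)\rceil$, with $C_L$ large. If $K\le1/\delta$, apply Theorem~\ref{thm:lower} with $\gamma=1/2$. Its hypotheses hold by \eqref{eq:reg}. The claim follows because $2\delta^{1/4}\le1/2$ and $\log(K/\delta)\le2\log(1/\delta)$.

Now let $K>1/\delta\ge256$. Let $\nu$ be the label distribution of a domain with $N$ observations, and put $x=\sqrt{\log K/(4L^2KN)}$, so that $x\le\min_j\nu_j/2$. For $i\le\lfloor K/2\rfloor$, form an alternative by moving mass $x$ in $\nu$ from class $2i$ to class $2i-1$. Keep the class-conditional laws and the other domain fixed. The new weights $\bw^{(i)}$ satisfy
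\[
|\omega^{(i)}_{2i}-\omega^*_{2i}|\ge\frac{\omega^*_{2i}\,x}{\nu_{2i}}\ge\frac1{2L^4}\sqrt{\frac{K\log K}N}.
\]
Let $\mathcal L_i$ be the likelihood ratio of the full data, including the unobserved target labels, and let $\bar{\mathcal L}$ be the average of the $\mathcal L_i$. The pairs of classes are disjoint, so $\E\mathcal L_i\mathcal L_{i'}=1$ for $i\ne i'$. Moreover $\E\mathcal L_i^2\le\exp(2L^2KNx^2)=\sqrt K$. Hence
\[
\E\bar{\mathcal L}^2\le1+\sqrt K/\lfloor K/2\rfloor\le8/7.
\]
Let $F$ be the event that $\Om$ contains some $\bw^{(i)}$. Validity gives $\E(\bar{\mathcal L}1_F)\ge1-\delta$, so $\pr(F)\ge7(1-\delta)^2/8$ by the Cauchy--Schwarz inequality. Thus $F$ and $\{\bw^*\in\Om\}$ occur together with probability at least $7(1-\delta)^2/8-\delta\ge1/2$. The claim follows because $\log(K/\delta)\le2\log K$.

If $N<N_0$, regard $\Om$ as a procedure for the sample sizes $\max\{m,N_0\}$ and $\max\{n,N_0\}$ that ignores the extra observations. The case already proved then bounds its diameter below by a positive constant depending only on $L$.

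\emph{Part (c).}
By \eqref{eq:eps}, $\varepsilon\to0$. Theorem~\ref{thm:upper} and \eqref{eq:reg} give
\[
\len_k\{\DeC(\delta)\}\le\{2+o(1)\}\sqrt{2\log(1/\delta_k)}\,\sigma_k
\]
with probability tending to one. Let $\gamma\to0$ so slowly that $\gamma^2\log(1/\delta)\to\infty$ and $K\log(1/\delta)/(\gamma^2N)\to0$. By \eqref{eq:reg}, the hypotheses of Theorem~\ref{thm:lower} eventually hold. That theorem gives $\len_k(\Om)\ge\{2-o(1)\}\sqrt{2\log(1/\delta)}\,\sigma_k$ with probability tending to one, which completes the proof.
\end{proof}

\end{document}
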